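# Dominating the Benjamini–Hochberg Procedure While Attaining the z Value Oracle

Claude

*Autonomous unpublished manuscript*

Sun and Cai (2007) suggested that multiple-testing procedures based on p values might be uniformly improved by using z values. We determine how far this is true of the Benjamini–Hochberg (BH) procedure, for $m$ independent tests with a standard normal null and level $\alpha\le 1/4$. For normal means we construct a procedure that controls the false discovery rate (FDR) in finite samples, has more expected true discoveries than BH at every nonzero mean vector, and asymptotically attains the z value oracle. If the nonnull standard deviations may be as small as $\sigma_m$, then FDR control, domination, and attainment in all mixtures satisfying regularity and identifiability conditions are compatible if and only if $m\sigma_m^2\to\infty$. With unrestricted variances, a dominating procedure must keep every BH rejection. We find and attain the best power that such a procedure can deliver with probability tending to 1, both in these mixtures and in sparse normal mixtures, where it undergoes a phase transition. In the same sparse mixtures, a valid procedure that keeps every rejection of Storey's adaptive procedure adds nothing, with probability tending to 1.

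KEY WORDS: Admissibility; Compound decision rule; False discovery rate; Local false discovery rate; Sparse normal mixture; Uniform improvement.

## 1. INTRODUCTION

A two-sided p value discards the sign of the test statistic. When many hypotheses are tested together, the signs can reveal that the nonnull cases favor one side, and the rejection region can be moved accordingly. Sun and Cai (2007) showed that the best region in a two-group mixture is a level set of the local false discovery rate (Lfdr), and that a data-driven rule attains this z value oracle asymptotically. They also raised the possibility of a uniform improvement over p value procedures, such as that of Benjamini and Hochberg (1995).

Their results concern one mixture at a time, as the number of tests grows. A uniform improvement must be a single rule that is valid and no less powerful at the given sample size, whatever the nonnull effects are. The oracle is an awkward starting point for this purpose, because it pays for new rejections in one tail by giving up rejections in the other. Under some configuration, the abandoned observations are the true signals.

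The uniform improvements of BH due to Solari and Goeman (2017), Goeman (2026), and Ramdas (2026) avoid this difficulty by keeping every BH rejection. Procedures that use z values with finite-sample FDR control, such as that of Leung and Sun (2022), are not guaranteed to match BH. Cohen and Sackrowitz (2005) proved inadmissibility of step-up rules in a decision problem with no FDR constraint.

In this article we ask whether a valid procedure can dominate BH and also attain the oracle. For independent tests, a known $N(0,1)$ null, and $\alpha\le1/4$, the answer has three parts.

a. For normal means it can. More generally, if the nonnull standard deviations are at least $\sigma_m$, then it can do so for all regular pure mixtures (defined in Sec. 3) exactly when $m\sigma_m^2\to\infty$.

b. With unrestricted variances, domination is equivalent to keeping every BH rejection. The benchmark then becomes a *nested oracle*, which we attain in regular pure mixtures. Consider also a fraction $m^{-\beta}$ of signals with mean $\sqrt{2r\log m}$, where $(1-\sqrt{1-\beta})^2<r<\beta<1$. Here a first-order gain over BH is possible exactly when $r<\beta/3$, and we find the optimal factor. It can be arbitrarily large, whereas nested rules based on two-sided p values gain nothing to first order.

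c. In those sparse models, no valid procedure that keeps the rejections of the adaptive procedure of Storey, Taylor, and Siegmund (2004), with cutoff $1/2$, can add even one rejection with nonvanishing probability.

Section 2 formulates the problem and Section 3 gives the lower bounds. Section 4 constructs procedures that match them. Examples and a discussion follow in Sections 5 and 6, and the proofs are in the Appendix.

## 2. THE DOMINATION PROBLEM

Throughout, $m\ge2$ and $0<\alpha\le1/4$. We observe independent $Z_1,\dots,Z_m$. The $m_0$ null cases are $N(0,1)$, with density $\phi$, cdf $\Phi$, and law $F_0$. The other $m_1=m-m_0$ cases are nonnull. Put $\tilde\Phi=1-\Phi$, $P(z)=2\tilde\Phi(|z|)$, and $P_i=P(Z_i)$. We write $\Pr_0$ for probability when all cases are null.

A procedure is a possibly randomized rejection set $R$, containing $V(R)$ nulls and $T(R)$ nonnulls. Its false discovery proportion is $\mathrm{FDP}(R)=V(R)/(|R|\vee1)$, and $\mathrm{FDR}=E(\mathrm{FDP})$. The marginal rates are
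$$\mathrm{mFDR}=\frac{EV(R)}{E|R|},\qquad \mathrm{mFNR}=\frac{E\{m_1-T(R)\}}{E(m-|R|)}.$$

Let $K=\max\{k:P_{(k)}\le\alpha k/m\}$, with $K=0$ if there is no such $k$. The BH procedure rejects the set $B$ of the $K$ smallest p values. We use the standard leave-one-out property of step-up rules. If $K_i$ is the value of $K$ when $P_i$ is replaced by 0, then
$$i\in B\iff P_i\le\alpha K_i/m,\quad\text{and in that case } K=K_i. \tag{1}$$
It follows that $\mathrm{FDR}(B)=\alpha m_0/m$ for any nonnull distributions (see Benjamini and Yekutieli 2001).

For $0\le\sigma\le1$, let $\mathcal N(\sigma)$ be the class of configurations whose nonnull cases are $N(\mu_i,\sigma_i^2)\ne N(0,1)$, with $\sigma_i\ge\sigma$ and $\sigma_i>0$. The class $\mathcal N(1)$ contains the normal means model. The class $\mathcal N(0)$ underlies the mixture model (11) of Sun and Cai (2007).

A procedure is *valid* on a class if $\mathrm{FDR}\le\alpha$ throughout the class. It *dominates* BH there if $ET(R)\ge ET(B)$ throughout the class. It is *nested* if $\Pr_0(B\subseteq R)=1$, in which case $B\subseteq R$ almost surely under every law with a density.

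**Proposition 1.** A procedure dominates BH on $\mathcal N(0)$ if and only if it is nested.

## 3. ORACLE PROCEDURES AND LOWER BOUNDS

### 3.1 The z Value Oracle and the Nested Oracle

In the two-group mixture, each case is independently nonnull with probability $p$, and then has density $f_1$ and law $F_1$. Put $\pi_0=1-p$. Let $f=\pi_0\phi+pf_1$ be the marginal density, with law $F$, and let $G$ be the cdf of $P_i$. The Lfdr is $\ell=\pi_0\phi/f$, and $\ell_i=\ell(Z_i)$.

We call the mixture *regular* if the following conditions hold:

- $0<p<1-\alpha$, the density $f_1$ is continuous and positive, and $\ell(Z_i)$ has no atoms.
- For some $t_0\in(0,1)$, the function $G(t)-t/\alpha$ is positive on $(0,t_0)$ and negative on $(t_0,1]$.

We call it *pure* if $\inf f_1/\phi=0$, which is the usual condition for identifying $p$ (Genovese and Wasserman 2004). A *normal location mixture* has $f_1=\int\phi(\cdot-\mu)\,dH(\mu)$, with $H(\{0\})=0$ and $0<p<1-\alpha$. Such a mixture is regular, because $f_1/\phi$ is strictly convex and $G$ is strictly concave with $G'(0+)=\infty$.

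In a regular mixture, the Glivenko–Cantelli theorem gives $\alpha K/m\to t_0$ in probability. Thus the limiting BH region is $B_0=\{z:P(z)\le t_0\}$. For $A=\emptyset$ or $A=B_0$, consider
$$\lambda\mapsto\int_{A\cup\{\ell<\lambda\}}(\ell-\alpha)\,dF,\qquad \alpha\le\lambda\le1 .$$
This function is continuous and nondecreasing. It is at most $-pt_0$ at $\lambda=\alpha$ and equals $\pi_0-\alpha>0$ at $\lambda=1$. Let $\lambda$ be its smallest root, and put $S^*=A\cup\{\ell<\lambda\}$.

The choice $A=\emptyset$ gives the z value oracle region $S_{OR}$ of Sun and Cai. The choice $A=B_0$ gives the *nested oracle* region $S_{NE}$. Each has mFDR equal to $\alpha$ and
$$\mathrm{mFNR}(S^*)=\frac{p-(1-\alpha)F(S^*)}{1-F(S^*)}.$$
For every $S\supseteq A$,
$$\int_S(\lambda-\ell)\,dF=(\lambda-\alpha)F(S^*)-\int_{S\triangle S^*}|\lambda-\ell|\,dF. \tag{2}$$
Applying (2) with $A=\emptyset$ and $S=S_{NE}$ shows that the nested oracle is strictly worse exactly when $F(B_0\setminus S_{OR})>0$. This happens, for example, in every normal location mixture with positive means.

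A sequence of procedures *attains* $S^*$ if $\limsup\mathrm{mFDR}\le\alpha$ and $\limsup\mathrm{mFNR}\le\mathrm{mFNR}(S^*)$.

**Theorem 1 (Small variances exclude the oracle).** Let $\sigma_m\in(0,1]$, with $m\sigma_m^2\le C$ for infinitely many $m$. Let $f=(1-p)\phi+p\phi(\cdot-1)$, where $0<p<\min\{1/(4C),1/2\}$. Then no sequence of procedures that dominates BH on $\mathcal N(\sigma_m)$ attains $S_{OR}$ in this regular pure mixture.

**Theorem 2 (The limit for nested procedures).** In a regular mixture, let $R$ be a sequence of nested procedures.

(a) If $\limsup\mathrm{mFDR}\le\alpha$, then $\liminf\mathrm{mFNR}\ge\mathrm{mFNR}(S_{NE})$.

(b) If $\mathrm{FDR}\le\alpha$, then $\limsup\Pr\{T(R)/m\ge pF_1(S_{NE})+\varepsilon\}<1$ for every $\varepsilon>0$.

*Remark 1.* Part (b) concerns power delivered with probability tending to 1. Under an FDR constraint alone, expected power can sometimes be raised by gambling on occasional large rejection sets with high FDP (Heller and Rosset 2021; Nie and Wu 2023).

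### 3.2 Sparse Normal Mixtures

In a fixed mixture, part of the gain over BH comes from estimating $p$. A sparse model isolates the contribution of the signs. With the calibration of Donoho and Jin (2004), let
$$f_1=w\phi(\cdot-\mu)+(1-w)\phi(\cdot+\mu),\qquad p=m^{-\beta},\qquad \mu=\sqrt{2r\log m}, \tag{3}$$
where $1/2\le w\le1$ and $(1-\sqrt{1-\beta})^2<r<\beta<1$. In this range BH finds polynomially many signals, but a vanishing fraction of them.

Put $\gamma=(\beta-r)/(\beta+r)$, and let $x_*\ge1$ be the largest root of $x-1=2w(x^\gamma-1)$. Define
$$\kappa_{NE}=\frac{1+x_*}{2},\qquad \kappa_{OR}=\frac{(2w)^{1/(1-\gamma)}+(2-2w)^{1/(1-\gamma)}}{2}.$$
By concavity, $\kappa_{NE}>1$ if and only if $2w\gamma>1$, that is,
$$r<\frac{2w-1}{2w+1}\,\beta .$$

**Theorem 3 (The limit in sparse mixtures).** Consider model (3).

(a) The ratio of the true discoveries of the z value oracle to $T(B)$ tends to $\kappa_{OR}$ in probability.

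(b) Nested procedures with $\mathrm{FDR}\le\alpha$ satisfy $\limsup\Pr\{T(R)\ge(\kappa_{NE}+\varepsilon)T(B)\}<1$ for every $\varepsilon>0$.

(c) If $\kappa_{NE}=1$, then these procedures satisfy $T(R)/T(B)\to1$ in probability.

*Remark 2.* The joint law of the p values and the null labels does not depend on $w$. Part (c) with $w=1/2$ therefore shows that, for every $w$, a nested procedure with $\mathrm{FDR}\le\alpha$ that uses only two-sided p values has $T(R)/T(B)\to1$.

### 3.3 When Nothing Can Be Added

Let $W_0=\#\{i:P_i>1/2\}$. The adaptive procedure $D$ of Storey et al. (2004), with cutoff $1/2$, is the step-up rule with critical values $\min\{\alpha k/(2+2W_0),1/2\}$. Write $\mathrm{KL}(f)=\int f\log(f/\phi)$.

**Theorem 4.** Let $R$ be valid on $\mathcal N(0)$.

(a) If $R$ is nested, then $\Pr_0(R\ne B)\le11/m$. Hence $\Pr(R=B)\to1$ in any sequence of mixtures with $m\,\mathrm{KL}(f)=o(\log m)$.

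(b) If $\Pr_0(D\subseteq R)=1$, then
$$\Pr\nolimits_0\{R\ne D,\ P_{(1)}\le\alpha/(2m)\}\le m^2e^{-.19m}.$$
Hence $\Pr(R=D)\to1$ in model (3), and also in every fixed normal location mixture with $\mathrm{KL}(f)<.19$.

The procedures $B$ and $D$ are asymptotically equivalent in model (3), yet only $B$ can be enlarged to first order. The reason is that, with one strong signal, BH leaves $\alpha/m$ of its error budget unused, whereas $D$ leaves an exponentially small amount.

### 3.4 Connection to Work of Goeman (2026) and Ramdas (2026)

Solari and Goeman (2017) spent the unused budget of BH by raising its level to $\alpha m/(m-1)$ whenever $K\ge1$. Goeman (2026) and Ramdas (2026) obtained nested improvements that can gain more when nonnulls are common. Their methods allow positive dependence, which ours do not. Applied to two-sided p values in model (3), all of them are subject to Remark 2. Ignatiadis, Wang, and Ramdas (2026) gave small nested improvements of Storey's procedure, and Theorem 4(b) identifies models in which smallness is unavoidable.

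Our construction borrows the device of Solari and Goeman. Our validity proof bounds the new FDP by that of BH plus the unused budget, which is also the idea behind Ramdas's anchoring. The main additional step shows that a procedure may discard BH rejections and still have greater power in every configuration of $\mathcal N(\sigma)$.

## 4. ADAPTIVE PROCEDURES

### 4.1 Certified Rejection Regions

Put
$$\alpha'=\frac{2m\alpha}{2m-1}\le\frac13,\qquad \alpha_1=\frac{m-1}{m}\alpha'=\alpha-\frac{\alpha}{2m-1}.$$
Let $K'$ be the number of BH rejections at level $\alpha'$. The *default set* $B'$ consists of those rejections if $K\ge1$, and is empty otherwise. Thus $B\subseteq B'$.

Fix $\sigma\in[m^{-1/2},1]$ and define
$$n=\lceil\sigma^{-2}\rceil,\qquad L^2=2\log\frac{m}{\alpha n},\qquad \xi=3nL^2+\log\frac{33m^4}{\alpha}. \tag{4}$$
Divide the line into $m$ intervals of null probability $1/m$, called cells. A *region* $S$ is a nonempty union of cells. Let $d(S)$ be its number of maximal runs of adjacent cells, and let $N(S)$ be the number of observations in it. Put
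$$\Delta(v,d)=\sqrt{2v(\xi+3d\log m)}+\xi+3d\log m,$$
and abbreviate $\Delta(S)=\Delta(mF_0(S),d(S))$ and $\Delta'=\Delta(K',1)$.

We need an upper confidence bound for $m_0$. One choice is
$$\hat m_0=m\wedge\min_{S:\,d(S)=1}\frac{N(S)+\Delta(S)}{F_0(S)}. \tag{5}$$
When $\sigma=1$ we may instead use the Fourier method of Jin and Cai (2007) and Jin (2008):
$$\hat m_0=m\wedge\Big\{\sum_i\psi(Z_i)+3m^{3/4}\sqrt\xi\Big\}_+, \tag{6}$$
where $\psi(z)=\int_{-1}^1(1-|s|)\,m^{s^2/4}\cos\big(sz\sqrt{(\log m)/2}\big)\,ds$.

Put $\bar V(S)=\hat m_0F_0(S)+\Delta(S)$. This is a simultaneous bound on false discoveries, in the spirit of Genovese and Wasserman (2004). We call $S$ *certified* if $K\ge1$, $N(S)\ge1$, and
$$\bar V(S)/N(S)\le\alpha_1-\Delta'/K'. \tag{7}$$

### 4.2 The Dominating Procedure and the Nested Procedure

Each procedure has a list of candidate regions. It rejects the observations in the candidate that maximizes $N(S)-\bar V(S)$, with a fixed rule for ties. If there is no candidate, it rejects $B'$. Neither procedure is randomized.

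For the *dominating procedure*, let $J=\#\{i:P_i\le\alpha n/m\}$. The candidates are the certified regions satisfying
$$N(S)-K'\ge\hat m_0\{F_0(S)-\alpha'K'/m\}_++\Delta(S)+\Delta' \tag{8}$$
and
$$Z_i\in S\quad\text{whenever}\quad P_i\le(J+2n)/m. \tag{9}$$
Condition (8) ensures that leaving $B'$ does not reduce the number of true discoveries unless a confidence bound fails. This is not enough for domination, because the miss probability of BH tends to 0 as the signals grow. Condition (9) handles that case.

For the *nested procedure*, take $n=1$ and use (5). The candidates are the certified regions that contain $Z_i$ for every $i\in B'$.

**Theorem 5 (Finite-sample validity and domination).**

(a) The dominating procedure is valid on $\mathcal N(\sigma)$. It satisfies $ET(R)>ET(B)$ for every configuration in $\mathcal N(\sigma)$ with $m_1\ge1$.

(b) The nested procedure always contains $B$, and it is valid for arbitrary nonnull distributions.

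**Theorem 6 (Asymptotic attainment).**

(a) With $\sigma=1$ and (6), the dominating procedure attains $S_{OR}$ in every normal location mixture.

(b) With (5) and $\sigma=\sigma_m$, where $m\sigma_m^2\to\infty$, it attains $S_{OR}$ in every regular pure mixture.

(c) In every regular pure mixture, the nested procedure attains $S_{NE}$, and $T(R)/m\to pF_1(S_{NE})$ in probability.

(d) In model (3), the dominating procedure with $\sigma=1$ has $T(R)/T(B)\ge\kappa_{OR}-o_P(1)$. The nested procedure has $T(R)/T(B)\ge\kappa_{NE}-o_P(1)$.

Theorems 1, 5, and 6 together give the sharp condition.

**Corollary 1.** Let $\sigma_m\in(0,1]$. There are procedures that are valid and dominate BH on $\mathcal N(\sigma_m)$, and that attain the z value oracle in every regular pure mixture, if and only if $m\sigma_m^2\to\infty$.

## 5. EXAMPLES

*Example 1.* Take $w=1$ in model (3). Then $\kappa_{OR}=2^{(\beta-r)/(2r)}$ always exceeds 1, whereas $\kappa_{NE}>1$ only for $r<\beta/3$. Table 1 evaluates the two factors. All of its columns lie in the permitted range when $\beta=1/4$. Both factors tend to infinity as $r/\beta\to0$, which the range allows as $\beta\to0$.

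*Table 1. Limiting true discoveries relative to BH, for one-sided signals*

| $r/\beta$ | 1/2 | 1/3 | 1/5 | 1/7 | 1/9 |
|---|---|---|---|---|---|
| Nested, using two-sided p values | 1 | 1 | 1 | 1 | 1 |
| Nested, using z values ($\kappa_{NE}$) | 1 | 1 | 2.62 | 6.22 | 13.80 |
| Dominating on $\mathcal N(1)$ ($\kappa_{OR}$) | 1.41 | 2 | 4 | 8 | 16 |

*Example 2.* The order $\log m$ in Theorem 4(a) is sharp. Let $p=k/m\to0$ with $k\to\infty$. For a nonnull case, let $\tilde\Phi(Z_i)$ be uniform on $(0,\alpha p/8)$ or on $(\alpha p,1.1\alpha p)$, with equal probability.

Then $G(\alpha p/4)\ge p/2$, and $G(t)\le.875\,t/\alpha$ for $t\ge.8\alpha p$. By Chernoff's bound, the thresholds of $B$ and $B'$ lie between $\alpha p/4$ and $.8\alpha p$ with probability tending to 1. Hence $T(B)/k\to1/2$ in probability.

Because $pf_1/\phi\le5/\alpha$, we have $m\,\mathrm{KL}(f)\le mp^2\int f_1^2/\phi\le5k/\alpha$. If $k=o(\log m)$, then every nested procedure valid on $\mathcal N(0)$ equals BH with probability tending to 1.

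Now let $k/\log m\to\infty$. The union of $\{P\le.8\alpha p\}$ and the second interval contains all signals and has null probability $.9\alpha p$. After rounding outward to cells, it is a candidate for the nested procedure with probability tending to 1. That procedure therefore has $T(R)/T(B)\to2$.

## 6. DISCUSSION

For normal means, the uniform improvement suggested by Sun and Cai exists and costs no asymptotic efficiency. The requirement of keeping every BH rejection is stronger, and Theorems 2, 3, and 6 give its exact cost.

The constants in (4) were chosen to keep the proof short. At moderate $m$ the procedures will often return $B'$, and we make no claim about practical gains there. All results assume independence and a known null. Theorem 4(b) concerns procedures that contain $D$. We do not know whether $D$ can be dominated in expected power on $\mathcal N(1)$ by a valid rule that attains the z value oracle.

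## APPENDIX: PROOFS

We use two standard change-of-measure facts. First, in any mixture, the data-processing inequality gives
$$\Pr(\mathcal D)\le\frac{m\,\mathrm{KL}(f)+\log2}{\log\{1/\Pr_0(\mathcal D)\}}. \tag{A.1}$$
Second, in a fixed mixture, the law of large numbers for the log-likelihood ratio gives
$$\Pr\nolimits_0(\mathcal D_m)\le e^{-cm+o(m)}\ \text{ with } c>\mathrm{KL}(f)\quad\Longrightarrow\quad\Pr(\mathcal D_m)\to0. \tag{A.2}$$

In a mixture, given the data and any randomization, the cases are independently null with probabilities $\ell_i$. Hence, for any procedure,
$$V(R)-\sum_{i\in R}\ell_i\ \text{ has conditional mean 0 and variance at most } |R|. \tag{A.3}$$

### Proof of Proposition 1

A nested procedure clearly dominates BH. For the converse, fix a nonempty index set $A$ and let
$$O_A=\{z_A:P(z_i)<\alpha|A|/m\text{ for all }i\in A\}.$$
Let $g_R(z_A)$ be the expectation of $|A\setminus R|$ when $Z_A=z_A$ and all other cases are null. Then $g_B=0$ on $O_A$.

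Apply domination with $Z_i\sim N(z_i,s^2)$ for $i\in A$. It says that the Gaussian smoothing of $g_R$ is at most that of $g_B$. Both functions are bounded and measurable, so letting $s\to0$ gives $g_R\le g_B$ almost everywhere. Thus $g_R=0$ almost everywhere on $O_A$. Since $B=A$ implies $Z_A\in O_A$ almost surely, $\Pr_0(B=A,\ A\not\subseteq R)=0$. Summing over $A$ completes the proof. ∎

### Proof of Theorem 1

**Lemma A.1.** In a regular mixture, let $S^*$ be either oracle region, with cutoff $\lambda$. Suppose that $\limsup\mathrm{mFDR}\le\alpha$ and that, for some $\eta\ge0$,
$$\frac1mE\sum_{i\in R}(\lambda-\ell_i)\le(\lambda-\alpha)F(S^*)-\eta+o(1).$$
Then $\mathrm{mFNR}\ge\mathrm{mFNR}(S^*)+\eta-o(1)$.

*Proof.* Put $u=E|R|/m$. By (A.3), the left side equals $\lambda u-EV/m\ge(\lambda-\alpha)u-o(1)$. Hence $u\le F(S^*)+o(1)$, where $F(S^*)<1$. The left side also equals $ET/m-(1-\lambda)u$. Therefore
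$$\mathrm{mFNR}=\frac{p-ET/m}{1-u}\ge1-\lambda-\frac{M}{1-u}+\eta-o(1),$$
where
$$M=1-\lambda-p+(\lambda-\alpha)F(S^*)=\int_{(S^*)^c}(\ell-\lambda)\,dF\ge0 .$$
Finally, $1-\lambda-M/\{1-F(S^*)\}=\mathrm{mFNR}(S^*)$. ∎

We work along the subsequence on which $m\sigma_m^2\le C$. By convexity, $\mathrm{KL}(f)\le p/2<1/(8C)$. The region $S_{OR}$ is a right half-line.

Let $I=\{z:b\le|z|\le b+1\}$ and $q=F(I)/2$, and let $\mathrm{Ent}$ denote binary entropy. As $b\to\infty$, we have $q\to0$ and $\tilde\Phi(b-1/2)/q\to0$. So we can fix $b\ge2$ such that $[-b-1,-b]$ is disjoint from $S_{OR}$ and
$$2\tilde\Phi(b-1/2)\le\alpha q,\qquad \mathrm{Ent}(q)<1/(8C)-p/2 .$$

Let $k=\lceil qm\rceil$. For a set $A$ of $k$ indices, let the cases in $A$ be nonnull, with standard deviation $\sigma_m$ and independent means uniform on $I$. Let the other cases be null. If no signal is farther than $1/2$ from its mean, then all $k$ signals have $P_i\le\alpha k/m$, and BH rejects them. Hence BH misses at most $m^2e^{-1/(8\sigma_m^2)}\le m^2e^{-m/(8C)}$ signals on average. By domination, the same bound holds for $R$.

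On $I$, the marginal density of each signal is at least $\{\Phi(1/2)-1/2\}/2>\phi(2)$, and so it exceeds $\phi$. Consequently,
$$\Pr\nolimits_0(Z_i\in I\text{ for all }i\in A,\ A\not\subseteq R)\le m^2e^{-m/(8C)} .$$
Let $\mathcal D_m$ be the event that $I$ contains at least $k$ observations and at least one of them is not rejected. Summing over $A$ gives
$$\Pr\nolimits_0(\mathcal D_m)\le\exp[-m\{1/(8C)-\mathrm{Ent}(q)\}+o(m)].$$
By (A.2), $\Pr(\mathcal D_m)\to0$ under $f$.

Under $f$, the set $I$ contains $2qm+o_P(m)$ observations. Thus, with probability tending to 1, $R$ rejects every observation in $[-b-1,-b]$. The displayed hypothesis of Lemma A.1 then holds with $S^*=S_{OR}$ and $\eta=\int_{-b-1}^{-b}(\ell-\lambda)\,dF>0$. Attainment is therefore impossible. ∎

### Proof of Theorem 2

**Lemma A.2.** In a sequence of mixtures, let $\lambda_m\to\lambda\in(\alpha,1)$, let $s_m\to\infty$, and put $R^\circ=B\cup\{i:\ell_i<\lambda_m\}$. Suppose that, in probability, $|B|/s_m$ has a positive limit and
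$$T(R^\circ)/s_m\to\tau>0,\qquad V(R^\circ)/s_m\to v\ge\alpha\tau/(1-\alpha).$$
Put $\rho=(\lambda-\alpha)/(1-\alpha)$ and $g(u)=(\lambda-u)/(1-u)$. Then, for nested $R$ and $\tau'>\rho\tau$,
$$\mathrm{FDP}(R)\ge g(\rho\tau/\tau')-o_P(1)\quad\text{on the event }\{T(R)\ge\tau's_m\}. \tag{A.4}$$
If also $\mathrm{FDR}\le\alpha$ and $\tau'>\tau$, then $\limsup\Pr\{T(R)\ge\tau's_m\}<1$.

*Proof.* Among supersets of $B$, the set $R^\circ$ maximizes $\sum_{i\in R}(\lambda_m-\ell_i)$. Using (A.3) and $s_m=O_P(|R|)$, we obtain
$$\lambda|R|-V(R)\le\{\lambda\tau-(1-\lambda)v\}s_m+o_P(|R|)\le\rho\tau s_m+o_P(|R|).$$
On the stated event, $s_m\le|R|(1-\mathrm{FDP})/\tau'$. Dividing by $|R|$ and rearranging gives (A.4).

The function $g$ is strictly decreasing on $[0,1)$, and $g(\rho)=\alpha$. For $\tau'>\tau$, the upper limit of the probability is thus at most $\alpha/g(\rho\tau/\tau')<1$. ∎

Take $\lambda_m=\lambda$ to be the cutoff of $S_{NE}$. Then $R^\circ$ differs from $\{i:Z_i\in S_{NE}\}$ in $o_P(m)$ indices. Its maximizing property verifies the hypothesis of Lemma A.1 with $\eta=0$, which proves (a). Part (b) is Lemma A.2 with $s_m=m$, $\tau=(1-\alpha)F(S_{NE})=pF_1(S_{NE})$, and $v=\alpha F(S_{NE})$. ∎

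### Proof of Theorem 3

Let $c_m$ be the limiting BH cutoff of the $m$th mixture, so that $u_m=\tilde\Phi(c_m)$ satisfies
$$p\{\tilde\Phi(c_m-\mu)+\tilde\Phi(c_m+\mu)\}=2(1/\alpha-1+p)\,u_m. \tag{A.5}$$
Put $s_m=mu_m$ and $a=2(1-\alpha)/\alpha$. Define $c(x)$ by $\tilde\Phi(c(x))=xu_m$, and let
$$S(x,y)=\{z>c(x)\}\cup\{z<-c(y)\},\qquad W(x,y)=wx^\gamma+(1-w)y^\gamma .$$

**Lemma A.3.** The sequence $s_m$ grows as a positive power of $m$, and the following hold.

(i) For fixed $x,y\ge0$, the numbers of nulls and nonnulls in $S(x,y)$, divided by $s_m$, tend in probability to $x+y$ and $aW(x,y)$.

(ii) For $x,y>0$, the values of $pf_1/\phi$ at $c(x)$ and $-c(y)$ tend to $aw\gamma x^{\gamma-1}$ and $a(1-w)\gamma y^{\gamma-1}$.

(iii) In probability, $K/s_m\to2/\alpha$, $K'/s_m\to2/\alpha$, and $T(B)/s_m\to a$.

*Proof.* The ratio $p\{\tilde\Phi(c-\mu)+\tilde\Phi(c+\mu)\}/\tilde\Phi(c)$ increases in $c>0$. At $c=h\sqrt{2\log m}$ with $h>\sqrt r$, it equals $m^{2h\sqrt r-r-\beta+o(1)}$. Hence $c_m/\sqrt{2\log m}\to h_0=(\beta+r)/(2\sqrt r)$. Our assumptions say that $\sqrt r<h_0<1$. It follows that $s_m=m^{1-h_0^2+o(1)}$ and $\mu/c_m\to1-\gamma$.

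Since $\phi(z)/\tilde\Phi(z)\sim z$, we have $c(x)=c_m-\{\log x+o(1)\}/c_m$. Together with (A.5), this gives
$$p\tilde\Phi(c(x)-\mu)/u_m\to ax^\gamma,\qquad p\phi(c(x)-\mu)/\phi(c(x))\to a\gamma x^{\gamma-1}.$$
The corresponding terms with $c(x)+\mu$ tend to 0. This proves (ii), and Chebyshev's inequality gives (i).

For (iii), note that $\alpha G(2xu_m)/(2xu_m)\to\alpha+(1-\alpha)x^{\gamma-1}$. The limit exceeds 1 for $x<1$, which gives the lower bounds on $K$ and $K'$. For $x>1$, concavity of $G$ bounds $\alpha'G(t)/t$ by a constant below 1 for all $t\ge2xu_m$ and large $m$. Chernoff's bound, summed over the critical values in that range, gives the upper bounds. The limit of $T(B)/s_m$ then follows from (i). ∎

Because $f_1/\phi$ is convex, part (ii) shows that the level set $\{\ell<\ell(c(x))\}$ is $S(x,y_m)$ for large $m$, where
$$y_m\to y(x)=x\{(1-w)/w\}^{1/(1-\gamma)} .$$
By (i), the limiting mFDR of $S(x,y)$ is below, at, or above $\alpha$ according to the sign of $x+y-2W(x,y)$. Along $y=y(x)$, this sign changes only at
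$$x=(2w)^{1/(1-\gamma)},\qquad y=(2-2w)^{1/(1-\gamma)}, \tag{A.6}$$
where $W=\kappa_{OR}$. The mFDR is monotone along the level sets, so (a) follows.

For (b), take $x>x_*$, $y=y(x)\vee1$, and $\lambda_m=\ell(c(x))$. Then $\lambda_m\to\lambda=1/(1+aw\gamma x^{\gamma-1})$. The strictly concave function $2w(x^\gamma-1)-(x-1)$ is negative and has negative slope beyond $x_*$. The slope condition says that $\lambda>\alpha$.

In Lemma A.2 we now have $\tau=aW(x,y)$ and $v=x+y$. The condition on $v$ holds because
$$x+y-2W=\{x-1-2w(x^\gamma-1)\}+\{y-1-2(1-w)(y^\gamma-1)\}\ge0 .$$
Next, $2wx_*^\gamma=x_*-1+2w\ge x_*$. Thus $wx_*^{\gamma-1}\ge1/2\ge1-w$, which means that $y(x_*)\le1$. Therefore $\tau\to aW(x_*,1)=a\kappa_{NE}$ as $x\downarrow x_*$. Lemmas A.2 and A.3(iii) give (b).

For (c), note that $T(R)\ge T(B)=\{a+o_P(1)\}s_m$. Apply (A.4) with $\tau'\uparrow a$ and $x\downarrow1$, during which $\lambda$ stays bounded away from 1. This gives $\mathrm{FDP}(R)\ge\alpha-o_P(1)$. Now apply (A.4) with $\tau'=a(1+\varepsilon)$ and a fixed $x$ close to 1. For some $\eta>0$ we obtain
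$$\alpha\ge\mathrm{FDR}\ge\alpha+\eta\Pr\{T(R)\ge a(1+\varepsilon)s_m\}-o(1).$$
The probability must tend to 0. ∎

### Proof of Theorem 4

The smoothing argument in the proof of Proposition 1 also applies to the FDR. For each index set $A$ and almost every $z_A$, it gives $\mathrm{FDR}(R)\le\alpha$ when the nonnull cases are fixed at $Z_A=z_A$.

(a) Under the global null, $\Pr_0(R\ne\emptyset)\le\alpha=\Pr_0(B\ne\emptyset)$. So $R=\emptyset$ almost surely on $\{B=\emptyset\}$.

Let $|A|=k\ge1$, and fix the nonnull cases at $z_A\in O_A$. Then $A\subseteq B\subseteq R$, and
$$\mathrm{FDP}(R)-\mathrm{FDP}(B)=k/|B|-k/|R|\ge0 .$$
This difference has mean at most $\alpha k/m$. It is at least $1/(k+1)$ on $\{B=A,\ R\ne B\}$. Hence that event has conditional probability at most $\alpha k(k+1)/m$. Integrating over $z_A$ and summing over $A$ gives
$$\Pr\nolimits_0(R\ne B)\le\frac\alpha m\sum_{k\ge1}\binom mk\Big(\frac{\alpha k}m\Big)^kk(k+1)\le\frac{\alpha}{m}\cdot\frac{2e\alpha}{(1-e\alpha)^3}\le\frac{11}m .$$
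The second claim follows from (A.1).

(b) Fix one nonnull case at a value $z$ with $P(z)\le\alpha/(2m)$, and let the rest be null. Then $D$ always rejects the nonnull case.

For a null $i$, let $W_i\sim\mathrm{Bin}(m-2,1/2)$ count the other p values above $1/2$. Let $k_i\le m-W_i$ be the size of $D$ when $P_i$ is replaced by 0. The leave-one-out property gives
$$\mathrm{FDR}(D)=(m-1)\,E\min\Big\{\frac{\alpha}{2(1+W_i)},\frac1{2k_i}\Big\}.$$
The first term is the minimum when $W_i\ge(m-4)/5$. If $Y\sim\mathrm{Bin}(m-1,1/2)$, then
$$\frac{m-1}{2(1+j)}\Pr(W_i=j)=\Pr(Y=j+1).$$
Hence
$$\alpha-\mathrm{FDR}(D)\le\alpha\Pr(Y\le m/5)\le\alpha\,4^{m/5}(5/8)^{m-1}\le e^{-.19m}.$$

Any proper enlargement of $D$ raises the FDP by at least $m^{-2}$. For almost every such $z$, the event $R\ne D$ therefore has conditional probability at most $m^2e^{-.19m}$. Integrating over $z$ and summing over the index of the nonnull case proves the displayed bound.

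In model (3), $\mathrm{KL}(f)\le p\mu^2/2\to0$, and $mG(\alpha/(2m))\ge m^{1-\beta-(1-\sqrt r)^2+o(1)}\to\infty$. In a fixed normal location mixture, $mG(\alpha/(2m))\to\infty$ because $G'(0+)=\infty$. In both cases $\Pr\{P_{(1)}\le\alpha/(2m)\}\to1$. Now apply (A.1) or (A.2), respectively. ∎

### Proof of Theorem 5

A normal law with standard deviation at least $\sigma$ is a location mixture of laws $N(\mu,\sigma^2)$. For part (a), it thus suffices to treat nonnull cases $N(\mu_i,\sigma^2)$ with arbitrary real $\mu_i$, including 0.

Let $V(S)$ be the number of nulls in $S$. Let $\mathcal E$ be the event that all of the following hold:

- $|V(S)-m_0F_0(S)|\le\Delta(S)$ for every region $S$.
- For each $k=1,\dots,m$, at least $m_0\alpha'k/m-\Delta(k,1)$ nulls have $P_i\le\alpha'k/m$.
- $\hat m_0\ge m_0$.

**Lemma A.4.** We have $\Pr(\mathcal E^c)\le4e^{-\xi}$, even conditionally on the values of any one or two nonnull cases. If $m_0<n$, then $\mathcal E$ always holds. With (5), these statements hold for arbitrary nonnull distributions.

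*Proof.* The first two conditions involve only nulls. There are at most $m^{2d}$ regions with $d$ runs. By Bernstein's inequality, the first condition fails with probability at most $2e^{-\xi}\sum_{d\ge1}m^{-d}\le2e^{-\xi}$. Similarly, the second fails with probability at most $e^{-\xi}$. With (5), the third follows from the first.

With (6), we have $|\psi|\le m^{1/4}$. For $Z\sim N(\mu,1)$,
$$E\psi(Z)=(\sin\theta/\theta)^2,\qquad\theta=\mu\sqrt{(\log m)/8}. \tag{A.7}$$
This is nonnegative and equals 1 at $\mu=0$. The terms not conditioned on therefore have total mean at least $m_0$. By Hoeffding's inequality, their sum falls below $m_0-m^{3/4}\sqrt{2\xi}$ with probability at most $e^{-\xi}$. The conditioned terms contribute at least $-2m^{1/4}$. The margin in (6) covers both amounts.

If $m_0<n$, then every deviation of a null count is at most $m_0<\xi$. The bound (6) is used only when $n=1$, and then $m_0=0\le\hat m_0$. ∎

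*Validity of both procedures.* If $m_0=m$, then $\mathrm{FDR}=\Pr(R\ne\emptyset)\le\Pr(K\ge1)=\alpha$. Suppose that $m_0<m$, and let $B''$ be the BH set at level $\alpha'$. We claim that, on $\mathcal E$,
$$\mathrm{FDP}(R)\le\mathrm{FDP}(B'')+(\alpha_1-\alpha'm_0/m). \tag{A.8}$$
The term in parentheses is nonnegative, so (A.8) holds when $R=B'$. If a candidate is selected, then (7) gives $\mathrm{FDP}(R)\le\alpha_1-\Delta'/K'$. Also $\mathrm{FDP}(B'')\ge\alpha'm_0/m-\Delta'/K'$, and (A.8) follows. Since $\mathrm{FDR}(B'')=\alpha'm_0/m$, we conclude that
$$\mathrm{FDR}(R)\le\alpha_1+4e^{-\xi}\le\alpha .$$

*Domination.* Let $m_1\ge1$. If a candidate $S$ is selected and $\mathcal E$ holds, then (8) gives
$$T(R)-T(B')\ge N(S)-K'-m_0\{F_0(S)-\alpha'K'/m\}-\Delta(S)-\Delta'\ge0 .$$
Hence $ET(R)-ET(B)\ge\Gamma-\Lambda$, where the gain and the loss are
$$\Gamma=\sum_{i\text{ nonnull}}\Pr(i\in B'\setminus B),\qquad\Lambda=\sum_{i\text{ nonnull}}\Pr(\mathcal E^c,\ i\in B'\setminus R).$$
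We have $\Gamma>0$, because $\alpha'>\alpha$, $m\ge2$, and the data have a positive density. If $m_0<n$, then $\Lambda=0$ and we are done. So assume that $m_0\ge n$.

Let $j$ be a nonnull case with the smallest absolute mean, and put $\mu=|\mu_j|$. Write $Q_\mu$ for the law $N(\mu,\sigma^2)$, and define
$$t_*=\min\{(m_1+n)/m,\ 1/3\},\qquad q=Q_\mu(P>t_*).$$
We compare both $\Gamma$ and $\Lambda$ with $q$.

Two facts are used repeatedly. First, $P(z)>\alpha n/m$ implies $|z|<L$, because $2\tilde\Phi(L)\le e^{-L^2/2}=\alpha n/m$. Second, the likelihood ratio of $|Z|$ under $Q_\mu$ relative to $Q_0$ is
$$e^{-\mu^2/(2\sigma^2)}\cosh(\mu z/\sigma^2), \tag{A.9}$$
which is nondecreasing in $z\ge0$.

*Step 1: the gain.* Choose $n$ null cases. Let $\mathcal F$ be the event that both of the following hold:

- All $n$ chosen cases have $P_i\le\alpha n/m$.
- BH at level $\alpha$ makes at most $2(m_1+n)$ rejections when the p values of the chosen cases and of all nonnull cases are replaced by 0.

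Failure of the second condition makes the remaining nulls more than half of the rejections. That proportion has mean at most $\alpha\le1/4$, so the condition holds with probability at least $1/2$. The two conditions are independent, and neither involves $Z_j$. Thus $\Pr(\mathcal F)\ge e^{-nL^2/2}/2$.

On $\mathcal F$, we have $K\ge n$ whatever the value of $Z_j$, and $k=K_j$ satisfies $n\le k\le2(m_1+n)$. Let
$$\Sigma_k=\{z:\alpha k/m<P(z)\le\alpha'k/m\}.$$
If $Z_j\in\Sigma_k$, then $j\notin B$ by (1). Moreover, at least $k$ p values are at most $\alpha'k/m$, so $j\in B'$.

The set $\Sigma_k$ lies in $(-L,L)$ and has $F_0(\Sigma_k)\ge\alpha/(2m^2)$. On $(-L,L)$, the density of $Q_0$ is at least $e^{-nL^2/2}\phi$. By the monotonicity of (A.9) and the inequality $\alpha'k/m\le t_*$,
$$Q_\mu(\Sigma_k)\ge Q_0(\Sigma_k)\,Q_\mu(P>\alpha'k/m)\ge\frac{\alpha e^{-nL^2/2}}{2m^2}\,q .$$
Therefore
$$\Gamma\ge\frac{\alpha e^{-nL^2}}{4m^2}\,q. \tag{A.10}$$

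*Step 2: the loss.* Suppose that a nonnull $i$ lies in $B'\setminus R$. By (9), $P_i>(J+2n)/m$. If $J\ge m_1-1$, then $P_i>t_*$. Otherwise some other nonnull $l$ has $P_l>\alpha n/m$, and both $|Z_i|$ and $|Z_l|$ are less than $L$.

The probability of a centered interval decreases with the absolute mean. Lemma A.4 therefore gives
$$\Lambda\le4e^{-\xi}\{mq+m^2Q_\mu(|Z|<L)^2\}.$$
By (A.9) and $\sigma\le1$, we have $q\ge Q_\mu(P>1/3)\ge\frac23e^{-\mu^2/(2\sigma^2)}$. By (A.9) and $2\mu L\le\mu^2/2+2L^2$,
$$Q_\mu(|Z|<L)^2\le e^{(2\mu L-\mu^2)/\sigma^2}\le e^{2nL^2}e^{-\mu^2/(2\sigma^2)}\le\tfrac32e^{2nL^2}q .$$
Using (4) and (A.10), we conclude that
$$\Lambda\le8m^2e^{2nL^2-\xi}q=\frac{8}{33}\cdot\frac{\alpha e^{-nL^2}}{m^2}\,q<\Gamma .$$
This proves strict domination. ∎

### Proof of Theorem 6

*Parts (a)–(c).* In each case $n=o(m)$, and so $\xi=o(m)$. Conditioning on the labels, and in (a) also on the means, shows that $\Pr(\mathcal E)\to1$.

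We first check that $\hat m_0/m\to\pi_0$ in probability. For (6), this follows from (A.7), dominated convergence, and Hoeffding's inequality. For (5), the event $\mathcal E$ gives the lower bound. Purity and continuity provide intervals $I$ with $F(I)/F_0(I)$ arbitrarily close to $\pi_0$, which gives the upper bound.

Let $S^*$ be the relevant oracle region, with cutoff $\lambda$. We construct a fixed set $S$ arbitrarily close to $S^*$ in $F$-measure. First lower the cutoff slightly, which makes the mFDR strictly less than $\alpha$. Next approximate the resulting set by a finite union of intervals. Finally add $\{P\le t\}$, with $t$ slightly above 0 in (a) and (b), and slightly above $t_0$ in (c). The last two changes can be made small enough that $\pi_0F_0(S)<\alpha F(S)$.

Round $S$ outward to cells. Its number of runs stays bounded, so $\Delta(S)=o(m)$. Also $\Delta'=o(m)$ and $K'/m\to F(B_0)>0$. Hence $S$ is certified with probability tending to 1. In (c) it also contains the observations in $B'$ with probability tending to 1.

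In (a) and (b), condition (9) holds with probability tending to 1, because $J+2n=o_P(m)$. To verify (8), apply (2) with $A=\emptyset$ to the set $B_0$:
$$(\lambda-\pi_0\alpha)F(B_0)=\int_{B_0}(\lambda-\ell)\,dF\le(\lambda-\alpha)F(S_{OR}).$$
Thus $F(B_0)<F(S_{OR})$. The identity $pF_1(S)=\int_S(\lambda-\ell)\,dF+(1-\lambda)F(S)$ then gives $F_1(B_0)<F_1(S_{OR})$. For $S$ close enough to $S_{OR}$, these two strict inequalities imply
$$F(S)-F(B_0)>\pi_0\{F_0(S)-F_0(B_0)\}_+ .$$
This is the limiting form of (8).

So in all three cases $S$ is a candidate with probability tending to 1. On $\mathcal E$, the selected region then has $T(R)\ge N(S)-\bar V(S)$ and $V(R)\le\alpha|R|$. Letting $S$ approach $S^*$ gives $T(R)\ge m(1-\alpha)F(S^*)-o_P(m)$. By (A.3),
$$\sum_{i\in R}(\lambda-\ell_i)\ge\frac{\lambda-\alpha}{1-\alpha}\,T(R)-o_P(m)\ge m(\lambda-\alpha)F(S^*)-o_P(m).$$

Let $R^*=\{i:Z_i\in S^*\}$. The same sum over $R^*$ equals $m(\lambda-\alpha)F(S^*)+o_P(m)$. In (c), $R$ omits only $o_P(m)$ observations in $B_0$. Subtracting the two sums therefore gives, in every case,
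$$\sum_{i\in R\triangle R^*}|\lambda-\ell_i|=o_P(m).$$
Since $\ell(Z_i)$ has no atom at $\lambda$, we obtain $|R\triangle R^*|=o_P(m)$. The claims follow by bounded convergence.

*Part (d).* Here $\xi=O(\log m)=o(s_m)$. Fix $x,y>0$ with $x+y<2W(x,y)$. By Lemma A.3 and $\hat m_0\le m$, the set $S(x,y)$, rounded to cells, is certified with probability tending to 1. Whenever it is a candidate and $\mathcal E$ holds,
$$T(R)\ge\{aW(x,y)-o_P(1)\}s_m .$$

For the nested procedure, the claim is trivial if $x_*=1$. Otherwise take $x\in(1,x_*)$, and take $y>1$ close enough to 1 that $x+y<2W(x,y)$. By Lemma A.3(iii), $S(x,y)$ contains the observations in $B'$ with probability tending to 1. Now let $(x,y)\to(x_*,1)$.

For the dominating procedure, $T(R)\ge T(B)$ on $\mathcal E$, which settles the case $w=1/2$. For $w>1/2$ we have $\kappa_{OR}>1$. The point (A.6) is then a limit of points with $x,y>0$ and $2<x+y<2W(x,y)$.

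At such a point, the left side of (8) exceeds the right side by at least $\{a(W-1)-o_P(1)\}s_m$. Lemma A.3(i), with both arguments tending to 0, gives $J=o_P(s_m)$. Thus (8) and (9) hold with probability tending to 1. Letting $(x,y)$ approach (A.6) completes the proof. ∎
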